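# Wishart Cores: Nonlinear Reduction of Covariance Matrices Below the Central Subspace

Claude

*Autonomous unpublished manuscript*

## Summary

A covariance reducing model replaces Wishart matrices from $h$ populations by $d\times d$ Wishart matrices that are sufficient for the population, where $d$ is the dimension of the central subspace. We show that a nonlinear map can sometimes give smaller sufficient Wishart matrices with the same degrees of freedom. Their least order $\kappa$ is the least size of a monic symmetric determinantal representation of a polynomial formed from the inverse covariance matrices. We prove that $d\le h\kappa/2$, with equality possible for every $h$, and that $d\le\kappa(\kappa+1)/2$, with $d>\kappa^2/8$ possible as $d$ and $h$ grow. For two populations $\kappa=d$. For three populations $\kappa$ is the rank of a matrix pencil, and the model $\kappa\le q$ can be fitted by maximum likelihood. With $p$ variables and $2\le q\le p-2$, this model has strictly larger dimension than the covariance reducing model $d\le q$.

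*Some key words:* Central subspace; Comparison of experiments; Determinantal representation; Matrix pencil; Sufficient reduction.

## 1. Introduction

Suppose that a vector $X\in\mathbb R^p$ is normal with covariance matrix $\Sigma_g$ in population $g=1,\ldots,h$, and let $S$ be the sum of squares matrix of a sample from one population. Cook & Forzani (2008) studied the reductions $\alpha^TS\alpha$ that retain all the information in $S$ about $g$. They showed that there is a smallest admissible $\operatorname{span}(\alpha)$, the central subspace $\mathcal C$, and described the resulting matrix of order $d=\dim(\mathcal C)$ as an informational core.

This core has two properties: it is sufficient, and it is again a Wishart matrix. Sufficiency alone is achieved by the $h-1$ likelihood ratios. The second property is what makes the reduced problem a comparison of covariance matrices in fewer variables. We ask whether $d$ is the smallest order at which both properties can hold. The answer is yes for two populations but not in general, and we determine up to a constant factor how small the order can be for every $d$ and $h$.

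General theories of nonlinear sufficient reduction, such as that of Lee, Li & Chiaromonte (2013), seek a minimal $\sigma$-field and do not prescribe the distribution of the reduced data. Our starting point is instead the classical principle that a finite experiment is determined by the joint law of its likelihood ratios (Torgersen, 1991). For Wishart matrices that law is encoded by a determinant. Michałek et al. (2016) developed the link between exponential families and such polynomials, and Graczyk & Ishi (2014) observed that different quadratic maps can induce the same Riesz measure.

The closest results are algebraic. Helton & Vinnikov (2007) constructed the determinantal representations that we use for three populations. Netzer & Thom (2012, Theorem 2.4) showed that a monic representation of a polynomial of degree $r$ in $m$ variables has size at most $mr$ once its common kernel is removed. Kummer (2016, Lemma 3.6) obtained the bound 5 for real symmetric matrices when $m=r=3$. In the real symmetric case we improve the general bound to $r+(m-1)\lfloor r/2\rfloor$. We also show that, after removing common kernels, the size of one representation is at most quadratic in the size of any other, and that quadratic growth occurs.

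Section 2 characterizes the smallest core and compares it with the central subspace. Three populations are treated in §3, and estimation for that case in §4. Proofs are collected in the Appendix.

We write $\mathbb S^{p\times p}$ for the real symmetric positive definite matrices of order $p$, and $W(\Sigma,p,n)$ for the Wishart distribution with scale $\Sigma$ and $n$ degrees of freedom. The determinant, Moore–Penrose inverse and product of the nonzero eigenvalues of $M$ are $|M|$, $M^+$ and $|M|_0$, an empty product being 1. The orthogonal projection onto a subspace $\mathcal S$ is $P_{\mathcal S}$. Throughout, $m=h-1$ and the $\Sigma_g\in\mathbb S^{p\times p}$ are not all equal. For matrices $M_1,\ldots,M_m$ of the same size and $t\in\mathbb R^m$, we put $M(t)=\sum_g t_gM_g$.

## 2. Population results

### 2·1. *Wishart cores*

Let $S\sim W(\Sigma_g,p,n)$ in population $g$, with $n\ge p$, and let $1\le q\le p$. We call a Borel map $R:\mathbb S^{p\times p}\to\mathbb S^{q\times q}$ a *Wishart core of order $q$* if

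(a) the conditional distribution of $S$ given $R(S)$ does not depend on $g$, and

(b) $R(S)\sim W(\Omega_g,q,n)$ in population $g$, for some $\Omega_1,\ldots,\Omega_h\in\mathbb S^{q\times q}$.

Like $\alpha$, the map $R$ may depend on the collection $\Sigma_1,\ldots,\Sigma_h$, but not on the population sampled.

Let $\Delta_g=\Sigma_g^{-1}-\Sigma_h^{-1}$. By Cook & Forzani (2008, Proposition 1), $\alpha^TS\alpha$ satisfies (a) exactly when every $\Delta_g$ vanishes on $\operatorname{span}(\alpha)^\perp$. Hence
$$
\mathcal C=\operatorname{span}(\Delta_1,\ldots,\Delta_m),\tag{1}
$$
and a core of order $d$ always exists. The following example has a smaller one.

**PROPOSITION 1.** *Let $p=3$, and let $(\theta_g,\eta_g)$, $g=1,\ldots,h$, be points of the open unit disc that are not collinear. Put*
$$
\Sigma_g^{-1}=\begin{pmatrix}1&\theta_g&\eta_g\\ \theta_g&1&0\\ \eta_g&0&1\end{pmatrix},\qquad
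\Omega_g^{-1}=\begin{pmatrix}1+\theta_g&\eta_g\\ \eta_g&1-\theta_g\end{pmatrix}.
$$
*Then $\mathcal C=\mathbb R^3$. Nevertheless, for every $n\ge3$,*
$$
R(S)=\begin{pmatrix}\rho+s_{12}&s_{13}\\ s_{13}&\rho-s_{12}\end{pmatrix},\qquad \rho=(s_{11}s_{22}+s_{13}^2)^{1/2},\tag{2}
$$
*is a Wishart core with scale matrices $\Omega_g$.*

To treat the general case, put $A_g=\Sigma_h^{1/2}\Delta_g\Sigma_h^{1/2}$ and
$$
F(t)=|I_p+A(t)|=|\Sigma_h|\,|\Sigma_h^{-1}+\Delta(t)|.
$$
This polynomial is unchanged by nonsingular linear transformations of $X$.

**PROPOSITION 2.** *For $1\le q\le p$ the following statements are equivalent.*

(i) *A Wishart core of order $q$ exists for some $n\ge p$.*

(ii) *There is a single map that is a Wishart core of order $q$ for every $n\ge p$, with scale matrices not depending on $n$.*

(iii) *There is a Borel map $\phi:\mathbb R^p\to\mathbb R^q$ such that, when $X\sim N(0,\Sigma_g)$, the vector $\phi(X)$ is sufficient for $g$ and has a nonsingular normal distribution with mean zero.*

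(iv) *There are real symmetric $q\times q$ matrices $B_1,\ldots,B_m$ such that*
$$
F(t)=|I_q+B(t)|\qquad(t\in\mathbb R^m).\tag{3}
$$

We call the least such $q$ the *core dimension* and denote it by $\kappa$. By (ii), the same reduction serves for unequal sample sizes. By (iii), $\kappa$ is also the least number of centred, jointly normal features that carry all the differences among the populations.

### 2·2. *Relationships with the central subspace*

Let $r=\max_t\operatorname{rank}\Delta(t)$. The polynomial $s\mapsto F(st)$ is the product of the factors $1+s\lambda$ over the eigenvalues $\lambda$ of $A(t)$. Thus $r$ is the degree of $F$, and (3) says that $A(t)$ and $B(t)$ have the same nonzero eigenvalues, with multiplicities, for every $t$.

**PROPOSITION 3.** *For any $\Sigma_1,\ldots,\Sigma_h$,*
$$
r\le\kappa\le d\le r+\lfloor r/2\rfloor\min(h-2,\ \kappa-1).\tag{4}
$$
*Consequently,*
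$$
d\le h\kappa/2,\qquad d\le\kappa(\kappa+1)/2.\tag{5}
$$
*A Wishart core that is linear in $S$ has order at least $d$.*

The central subspace is therefore optimal among all cores when $h=2$. It is also optimal when $r=d$, which holds for almost all parameter values within a covariance reducing model of dimension $d$. In every case, and however many populations there are, $d$ is at most the number of distinct entries of any core.

### 2·3. *Common conditional covariance matrices*

Cook & Forzani (2008, equation 5) require the discarded variables to have both a common conditional covariance matrix and common regression coefficients on the retained variables. Smaller cores appear when only the first requirement is kept. Partition $X$ into $U\in\mathbb R^k$ and $V\in\mathbb R^{p-k}$, and suppose that
$$
U\mid g\sim N(0,\Psi_g),\qquad V\mid(U,g)\sim N(\beta_gU,D).\tag{6}
$$
After a linear transformation we may take $\Psi_h=I_k$, $\beta_h=0$ and $D=I_{p-k}$. With $C_g=\Psi_g^{-1}-I_k+\beta_g^T\beta_g$ we then have
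$$
A(t)=\begin{pmatrix}C(t)&-\beta(t)^T\\-\beta(t)&0\end{pmatrix},\qquad
F(t)=|I_k+C(t)-\beta(t)^T\beta(t)|.\tag{7}
$$

Suppose that $\|\beta(t)u\|^2$ is a sum of $s$ squares of bilinear forms in $(t,u)$. It then equals $\|\gamma(t)u\|^2$ for some $\gamma_g\in\mathbb R^{s\times k}$. Replacing $\beta$ by $\gamma$ in (7) leaves $F$ unchanged, so
$$
\kappa\le k+s.\tag{8}
$$
When $s\le p-k$ the reduction has a simple description. For each $u$, the vectors $\beta_gu$ have the same inner products as the vectors $\gamma_gu$. An orthogonal matrix $O(u)$ therefore takes each $\beta_gu$ to $\gamma_gu$ followed by zeros. We keep $U$ and the first $s$ coordinates of $O(U)V$.

For a statistic $Y$, let $J(Y)=\sum_{g<h}\mathrm{KL}(Q_g\,\|\,Q_h)$, where $Q_g$ is the law of $Y$ in population $g$ and KL is the Kullback–Leibler divergence. Every Wishart core has $J\{R(S)\}=J(S)$.

**PROPOSITION 4.** *In model (6), normalized as above, suppose that $(\beta_1,\ldots,\beta_m)$ has rank $mk$. Then $d=hk$, and the following statements hold.*

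(i) *The bound (8) holds for the largest integer $s$ with $\binom{s+1}2\le\binom h2\binom{k+1}2$. In particular, $\kappa<d$ whenever $h\ge3$ and $k\ge2$.*

(ii) *For every $h\ge2$ and $k\ge1$ there is such a family with $p=d=hk$ and $\kappa\le2k+h-2$.*

(iii) *Let $h\ge3$, let $k$ be a multiple of $2^{h-3}$, and take $\Psi_g=I_k$ and $(\beta_1,\ldots,\beta_m)=I_{mk}$. Then $\kappa=2k=2d/h$, while every $\alpha\in\mathbb R^{p\times\kappa}$ of full column rank satisfies*
$$
J(\alpha^TS\alpha)\le\frac{2}{h-1}\,J(S).
$$

Part (iii) attains the first bound in (5). It also shows that the gain can be large in terms of information: the nonlinear core loses nothing, while a reduction $\alpha^TS\alpha$ of the same order loses nearly everything when $h$ is large.

Part (ii) with $h=2k$ gives $d=2k^2>\kappa^2/8$, so the second bound in (5) has the right order. For example, there are 100 populations in $\mathbb R^{5000}$ whose central subspace is the whole space, but which have a core of order 198. The next corollary covers all $d$ and $h$.

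**COROLLARY 1.** *For $d,h\ge2$, let $\kappa_*(d,h)$ be the least core dimension among families of $h$ covariance matrices, not necessarily distinct, whose central subspace has dimension $d$. Then*
$$
\max(2d/h,\ d^{1/2})\le\kappa_*(d,h)\le 2d/h+4d^{1/2}.
$$

## 3. Three populations

When $h=3$ the families with a core of given order can be described completely. For $0\le a\le b<p$, let $M(a,b)$ be the set of triples $(\Sigma_1,\Sigma_2,\Sigma_3)$ for which there are subspaces $\mathcal A\subseteq\mathcal B$, of dimensions $a$ and $b$, with
$$
\Delta_g\mathcal B^\perp\subseteq\mathcal A\qquad(g=1,2).\tag{9}
$$
Let $X_1,X_2,X_3$ be orthonormal coordinates of the centred vector $X$ in $\mathcal A$, $\mathcal B\cap\mathcal A^\perp$ and $\mathcal B^\perp$. Condition (9) says that the $(3,2)$ and $(3,3)$ blocks of the inverse covariance matrix are constant in $g$. Equivalently, the covariance matrices of $(X_1,X_2)$ are unrestricted and
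$$
X_3\mid(X_1,X_2,g)\sim N(H_gX_1+HX_2,\ D).\tag{10}
$$
In particular, $M(0,q)$ is the covariance reducing model $d\le q$.

**PROPOSITION 5.** *Let $h=3$ and $1\le q<p$. Then*

(i) $\kappa=r$;

(ii) *$\kappa\le q$ if and only if the triple belongs to $M(a,q-a)$ for some $0\le a\le\lfloor q/2\rfloor$;*

(iii) *for each such $a$, the semialgebraic set $M(a,q-a)$ has dimension*
$$
p(p+1)/2+q(p+1)+a(p-q-1).
$$

The decomposition in (ii) and (iii) is the real counterpart of that obtained for complex symmetric pencils by De Terán, Dmytryshyn & Dopico (2020). Here it implies that, for $2\le q\le p-2$, the model $d\le q$ has dimension smaller by $\lfloor q/2\rfloor(p-q-1)$ than the model $\kappa\le q$. In the sense of dimension, almost every triple with a Wishart core of order $q$ has no sufficient reduction $\alpha^TS\alpha$ of that order.

Part (i) fails for every $h\ge4$. Taking $k=1$ in Proposition 4 gives $r=2$ and $d=h$, and then (4) forces $\kappa\ge h-1$; compare Netzer & Thom (2012, Example 2.16).

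## 4. Estimation with $q$ specified

Let $S_g\sim W(\Sigma_g,p,n_g)$, $g=1,2,3$, be independent, with $n_g\ge p$. Put $N=\sum_gn_g$ and $\widetilde\Sigma_g=S_g/n_g$. For a subspace $\mathcal A$ with basis matrix $\alpha$, define the pooled residual covariance matrix
$$
\widehat\Sigma_{\mathcal A}=\sum_g\frac{n_g}{N}\{\widetilde\Sigma_g-\widetilde\Sigma_g\alpha(\alpha^T\widetilde\Sigma_g\alpha)^{-1}\alpha^T\widetilde\Sigma_g\},
$$
omitting the subtracted term when $\mathcal A=\{0\}$.

**PROPOSITION 6.** *For $h=3$ and $1\le q<p$, the log likelihood attains its maximum under $\kappa\le q$. This is the maximum of*
$$
L(\mathcal A,\mathcal B)=c-\frac N2\log|\widehat\Sigma_{\mathcal A}|_0+\frac N2\log|P_{\mathcal B}\widehat\Sigma_{\mathcal A}P_{\mathcal B}|_0-\sum_g\frac{n_g}2\log|P_{\mathcal B}\widetilde\Sigma_gP_{\mathcal B}|_0\tag{11}
$$
*over $\mathcal A\subseteq\mathcal B$ with $\dim(\mathcal A)+\dim(\mathcal B)=q$, where $c$ does not depend on the subspaces. Given maximizing subspaces, the remaining estimates are the sample covariance matrices of $(X_1,X_2)$ and the least squares fit of (10), with divisor $N$ for $D$.*

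Setting $\mathcal A=\{0\}$ in (11) recovers the likelihood of Cook & Forzani (2008, Proposition 3).

## 5. Discussion

The dimension of the central subspace counts the linear combinations needed to separate the populations. It is not determined by the statistical experiment, since Proposition 1 gives equivalent experiments with $d=3$ and $d=2$. The core dimension depends only on the law of the likelihood ratios at a given $n$, and it can be of order $d^{1/2}$.

The smaller order has a cost. A core of order below $d$ cannot be linear in $S$, so it does not have the usual interpretation through linear combinations of $X$. The map (2) is analytic, but our general construction gives only a Borel map. As with $\alpha$, the exact distributional statements concern the population reduction and need not hold for one estimated from the same data.

We have not determined the best asymptotic constant in the quadratic bound, which lies between $1/8$ and $1/2$. For $h\ge4$, Proposition 2 characterizes $\kappa$, but we have no rank formula or counterpart of (11).

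## Appendix

### *Proofs*

We begin with two preliminary results. The first removes the auxiliary randomization from the usual transfer argument.

**PROPOSITION A1.** *Let $Z$ have a Lebesgue density on a connected open set $\mathcal U\subseteq\mathbb R^l$, and let $Z'$ take values in an open set $\mathcal U'\subseteq\mathbb R^{l'}$, with $l'<l$. Let $T$ and $T'$ be real analytic maps on these sets such that $T(Z)\sim T'(Z')$. Then there is a Borel map $\Phi:\mathcal U\to\mathcal U'$ with $\Phi(Z)\sim Z'$ and $T'\{\Phi(Z)\}=T(Z)$ almost surely.*

*Proof.* Let $j$ be the largest rank of the derivative of $T$. If $j=l$, some $l$ coordinates of $T$ have a Jacobian that is nonzero almost everywhere, by analyticity, and so have a joint density. The corresponding coordinates of $T'$ have a Lebesgue null image, because $l'<l$. Hence $j<l$.

By the constant rank theorem, almost all of $\mathcal U$ is covered by countably many charts with coordinates $(y,w)\in\mathbb R^j\times\mathbb R^{l-j}$ in which $T$ depends only on $y$. Let $I$ be the index of the first chart containing $Z$. Given $(I,y)$, the variable $w$ has a density, so the conditional law of $Z$ has no atoms. Since $T(Z)$ is a function of $(I,y)$, the law of $Z$ given $T(Z)$ is almost surely a mixture of atomless laws, and is therefore atomless.

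Apply a Borel injection into $\mathbb R$ to $Z$, followed by the conditional distribution function of the result given $T(Z)$. This yields a function $\zeta$ of $Z$ that is uniform on $(0,1)$ and independent of $T(Z)$. Every probability kernel into a Borel space can be generated measurably from a uniform variable (Kallenberg, 2002, Lemma 3.22). Choose $f$ so that $f(\tau,\zeta)$ has the law of $Z'$ given $T'(Z')=\tau$, and put $\Phi(Z)=f\{T(Z),\zeta\}$. Then $\{T(Z),\Phi(Z)\}\sim\{T'(Z'),Z'\}$, which gives both conclusions. ∎

The second result is the standard second-order perturbation formula.

**PROPOSITION A2.** *Let $M$ and $E$ be symmetric. Suppose that an eigenvalue $\lambda$ of $M$ continues, for small $s$, as an eigenvalue $\lambda(s)$ of $M+sE$ with unchanged multiplicity. Then $\lambda(s)=\lambda+\lambda_1s+\lambda_2s^2+\cdots$ is analytic, and every unit eigenvector $x$ of $M$ for $\lambda$ satisfies*
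$$
(E-\lambda_1I)x\in\operatorname{span}(\lambda I-M),\qquad \lambda_2=x^TE(\lambda I-M)^+Ex.
$$

*Proof.* The eigenprojection $\Pi(s)$ is a contour integral of the resolvent, so it is analytic. Hence so is $\lambda(s)=\operatorname{tr}\{(M+sE)\Pi(s)\}/\operatorname{tr}\Pi(0)$. Substitute $\Pi(s)x=x+sx_1+s^2x_2+\cdots$ into the eigenvalue equation. The terms in $s$ give
$$
w\equiv(E-\lambda_1I)x=(\lambda I-M)x_1.
$$
The terms in $s^2$, multiplied by $x^T$, give $\lambda_2=w^Tx_1=w^T(\lambda I-M)^+w$. Finally, $(\lambda I-M)^+x=0$. ∎

*Proof of Proposition 1.* The $\Delta_g$ span the same space of matrices as $e_1e_2^T+e_2e_1^T$ and $e_1e_3^T+e_3e_1^T$, where the $e_i$ are the coordinate vectors. Thus $\mathcal C=\mathbb R^3$ by (1). Also $\operatorname{tr}R=2\rho>0$ and $|R|=s_{11}s_{22}-s_{12}^2>0$, so $R$ is positive definite.

First let $S\sim W(I_3,3,n)$. The Bartlett decomposition gives
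$$
(x,y,w)\equiv(s_{12},s_{13},|R|^{1/2})=u(z_1,z_2,v),
$$
where $u\sim\chi_n$, $v\sim\chi_{n-1}$ and $z_1,z_2\sim N(0,1)$ are independent. Since $x^2+y^2+w^2=\rho^2$, the density of $(x,y,w)$ is proportional to
$$
w^{n-2}\int_0^\infty u^{-2}\exp\{-u^2/2-\rho^2/(2u^2)\}\,du=(\pi/2)^{1/2}\,w^{n-2}\rho^{-1}e^{-\rho}.
$$
Changing from $w$ to $\rho$ multiplies this by $\rho/w$. As $R$ is an invertible linear function of $(x,y,\rho)$, its density is proportional to $w^{n-3}e^{-\rho}=|R|^{(n-3)/2}\exp(-\operatorname{tr}R/2)$. Hence $R\sim W(I_2,2,n)$.

The density of $W(\Sigma_g,3,n)$ relative to $W(I_3,3,n)$ is proportional to
$$
\exp(-\theta_gs_{12}-\eta_gs_{13})=\exp[-\operatorname{tr}\{(\Omega_g^{-1}-I_2)R\}/2].
$$
This gives (b), and the factorization theorem gives (a). ∎

*Proof of Proposition 2.* We may assume that $\Sigma_h=I_p$. Clearly (ii) implies (i).

Suppose that (i) holds. Transform $R$ so that $\Omega_h=I_q$, and put $B_g=\Omega_g^{-1}-I_q$. By sufficiency, the likelihood ratios computed from $S$ and from $R(S)$ agree. Hence there are constants $c_g$ such that, almost surely,
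$$
\operatorname{tr}(A_gS)=\operatorname{tr}\{B_gR(S)\}+c_g.\tag{A1}
$$
Taking joint Laplace transforms in population $h$ gives $F(t)=\exp(c^Tt/n)|I_q+B(t)|$ near $t=0$, and hence for all $t$ by analyticity. On the line $t=sc$, a ratio of nonzero polynomials then equals $\exp(s\|c\|^2/n)$. This forces $c=0$ and proves (iv). The same argument, with $n=1$, $XX^T$ and $\phi(X)\phi(X)^T$, shows that (iii) implies (iv).

Now suppose that (iv) holds. If $q=p$, the identity maps give (ii) and (iii), so let $q<p$. Since $B_g$ has the same nonzero eigenvalues as $A_g$, the matrix $\Omega_g=(I_q+B_g)^{-1}$ exists and is positive definite. Put $A_h=0$, $B_h=0$ and $\Omega_h=I_q$.

Let $S\sim W(I_p,p,p)$ and $Y\sim W(I_q,q,p)$. Independently of $Y$, let $\xi$ be a product of independent chi-squared variables with $1,\ldots,p-q$ degrees of freedom. By the Bartlett decomposition, $|S|\sim\xi|Y|$. For $(s,t)$ near zero, the Wishart integral gives
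$$
\begin{aligned}
E\big[|S|^se^{-\operatorname{tr}\{A(t)S\}/2}\big]&=E(|S|^s)\,|I_p+A(t)|^{-p/2-s},\\
E\big[(\xi|Y|)^se^{-\operatorname{tr}\{B(t)Y\}/2}\big]&=E\{(\xi|Y|)^s\}\,|I_q+B(t)|^{-p/2-s}.
\end{aligned}
$$
The right sides are equal, so
$$
\{\operatorname{tr}(A_1S),\ldots,\operatorname{tr}(A_mS),\log|S|\}\sim\{\operatorname{tr}(B_1Y),\ldots,\operatorname{tr}(B_mY),\log(\xi|Y|)\}.
$$
As $q(q+1)/2+1<p(p+1)/2$, Proposition A1 applies. It gives Borel maps $R$ and $\chi$ with $\{R(S),\chi(S)\}\sim(Y,\xi)$ and, almost surely,
$$
\operatorname{tr}(A_gS)=\operatorname{tr}\{B_gR(S)\},\qquad |S|=\chi(S)|R(S)|.
$$
For any $n\ge p$, the density of $W(\Sigma_g,p,n)$ relative to $W(I_p,p,p)$ is therefore proportional to
$$
\chi(S)^{(n-p)/2}\times|R(S)|^{(n-p)/2}\exp[-\operatorname{tr}\{B_gR(S)\}/2].
$$
Only the second factor involves $g$, which proves (a). Under the reference law, $R(S)$ and $\chi(S)$ are independent. The new law of $R(S)$ is thus $W(I_q,q,p)$ reweighted by the second factor, which is $W(\Omega_g,q,n)$. This proves (ii).

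For (iii), let $Z\in\mathbb R^p$ and $Z'\in\mathbb R^q$ be standard normal. By (3), the vectors $(Z^TA_gZ)_{g\le m}$ and $(Z'^TB_gZ')_{g\le m}$ have the same Laplace transform near zero. Proposition A1 gives $\phi$ with $\phi(Z)\sim Z'$ and $Z^TA_gZ=\phi(Z)^TB_g\phi(Z)$ almost surely. The density of $N(0,\Sigma_g)$ relative to $N(0,I_p)$ is then proportional to $\exp(-\phi^TB_g\phi/2)$. Hence $\phi(X)$ is sufficient and has law $N(0,\Omega_g)$. ∎

*Proof of Proposition 3.* Comparing degrees in (3) gives $r\le\kappa$, and $\kappa\le d$ was noted after (1). Fix a representation (3) with $q=\kappa$.

Among the $t$ for which $A(t)$ has rank $r$, choose $t_0$ to maximize the number of distinct eigenvalues. Replacing $t_0$ by $-t_0$ if necessary, we may assume that $A_0=A(t_0)$ has $\nu\le\lfloor r/2\rfloor$ positive eigenvalues, counted with multiplicity. Put $B_0=B(t_0)$ and $\mathcal K=\ker A_0$. Near $t_0$ the rank remains $r$ and, by the choice of $t_0$, no multiple eigenvalue splits. The same holds for $B(t)$, which has the same nonzero eigenvalues. Proposition A2 therefore applies to every eigenvalue of $A_0+sA(t)$ and of $B_0+sB(t)$, for any $t$.

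Let $\lambda>0$ be an eigenvalue of $A_0$, and let $x$ and $y$ be unit eigenvectors for $\lambda$ of $A_0$ and $B_0$. The perturbed eigenvalue is the same for both families of matrices. Equating its second-order coefficients gives
$$
x^TA(t)(\lambda I_p-A_0)^+A(t)x=y^TB(t)(\lambda I_\kappa-B_0)^+B(t)y\qquad(t\in\mathbb R^m).\tag{A2}
$$
Let $e$ be the number of eigenvalues of $A_0$ above $\lambda$. Then $B_0$ also has $e$ eigenvalues above $\lambda$, and so has at most $\kappa-e-1$ below it. Require that

- $A(t)x$ be orthogonal to the eigenvectors of $A_0$ with eigenvalues above $\lambda$;
- $B(t)y$ be orthogonal to the eigenvectors of $B_0$ with eigenvalues below $\lambda$.

These are at most $\kappa-1$ linear conditions on $t$. Under them, the left side of (A2) is at least $\|P_{\mathcal K}A(t)x\|^2/\lambda$ and the right side is at most zero. Thus the linear map $t\mapsto P_{\mathcal K}A(t)x$ has rank at most $\kappa-1$. It also vanishes at $t_0\neq0$, so its rank is at most
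$$
\mu=\min(h-2,\ \kappa-1).
$$

Let $x_1,\ldots,x_\nu$ be orthonormal eigenvectors for the positive eigenvalues of $A_0$, and let $\mathcal L\subseteq\mathcal K$ be the span of all the vectors $P_{\mathcal K}A(t)x_i$. We have shown that $\dim(\mathcal L)\le\nu\mu$. Take a unit vector $v\in\mathcal K\cap\mathcal L^\perp$, if there is one. Proposition A2, applied to the eigenvalue that is identically zero, gives
$$
A(t)v\in\mathcal K^\perp,\qquad v^TA(t)A_0^+A(t)v=0.
$$
Moreover, $x_i^TA(t)v=0$ for all $i$, because $v\in\mathcal K$ and $v\perp\mathcal L$. Hence $A(t)v$ lies in the sum of the negative eigenspaces of $A_0$. There $A_0^+$ is negative definite, so $A(t)v=0$ for all $t$. By (1), the common kernel of the $A_g$ has dimension $p-d$. Consequently $p-d\ge p-r-\nu\mu$, which proves (4). The bounds (5) follow from $r\le\kappa$.

Finally, let $R$ be a linear core of order $q$, standardized so that $\Sigma_h=I_p$ and $\Omega_h=I_q$. Let $R^*$ be its adjoint for the trace inner product. The Laplace transform of $R(S)$ in population $h$ gives $|I_p+R^*(M)|=|I_q+M|$ for small symmetric $M$, and hence for all symmetric $M$. Thus $R^*$ preserves nonzero eigenvalues. In particular, $R^*(I_q)$ has rank $q$, and $R^*(I_q)\pm R^*(M)$ are positive semidefinite for small $M$. Every $R^*(M)$ therefore vanishes on $\ker R^*(I_q)$. By (A1), $A_g=R^*(B_g)$, and so $d\le q$. ∎

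*Proof of Proposition 4.* Each $\beta_g$, $g\le m$, is injective. By (7), a vector $(u,v)$ lies in the kernel of every $A_g$ exactly when $u=0$ and all $\beta_g^Tv=0$. This subspace has codimension $k+mk$, so $d=hk$.

(i) We use the rank reduction argument of Barvinok (1995) and Pataki (1998). The identity
$$
(t\otimes u)^TG(t\otimes u)=\|\beta(t)u\|^2
$$
imposes $\binom h2\binom{k+1}2$ linear equations on a symmetric matrix $G$ of order $mk$, and it has a positive semidefinite solution. Take such a solution $G=LL^T$ of least rank $s$, where $L$ has $s$ columns. If $\binom{s+1}2$ exceeded the number of equations, some nonzero symmetric $E$ would make $LEL^T$ solve the homogeneous equations. For a suitable real $c$, the matrix $I_s+cE$ is positive semidefinite and singular, and $L(I_s+cE)L^T$ contradicts minimality. This proves the bound, by (8). Since
$$
\binom{mk+1}2=\binom h2\binom{k+1}2+\binom m2\binom k2,
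$$
we have $s<mk$ when $m,k\ge2$.

(ii) We construct a sum of $m+k-1$ squares of bilinear forms that is also a sum of squares of $mk$ linearly independent bilinear forms. A closely related phenomenon for partial transposes was found by Johnston (2013). We use a classical identity for the Fischer norm (Newman & Shapiro, 1966; Reznick, 1993).

Give the real polynomials in $z$ the inner product $\langle z^i,z^j\rangle=i!\,\delta_{ij}$. Multiplication by $z$ then has adjoint $\partial=d/dz$. For polynomials $f$ and $w$, Leibniz's rule gives $f(\partial)(fw)=\sum_j f^{(j)}(z)\,f^{(j)}(\partial)w/j!$. Therefore
$$
\|fw\|^2=\langle w,f(\partial)(fw)\rangle=\sum_{j\ge0}\frac{\|f^{(j)}(\partial)w\|^2}{j!}.\tag{A3}
$$
Take $f=\sum_{j=0}^{m-1}t_{j+1}z^j$ and $w=\sum_{i=0}^{k-1}u_{i+1}z^i$. The left side of (A3) is a sum of $m+k-1$ squares of bilinear forms, one for each coefficient of $fw$.

On the right side, for $0\le i<k$ and $0\le j<m$, the coefficient of $z^i$ in $f^{(j)}(\partial)w$ is $j!\,t_{j+1}u_{i+1}$ plus multiples of $t_{j+c+1}u_{i+c+1}$ with $c\ge1$. These $mk$ forms are triangular in the monomials, and hence linearly independent. Multiply them by $(i!/j!)^{1/2}$ and take the results as the coordinates of $\beta(t)u$. Then $(\beta_1,\ldots,\beta_m)$ is nonsingular and $\|\beta(t)u\|^2=\|fw\|^2$. With $\Psi_g=I_k$, the bound (8) gives $\kappa\le k+(m+k-1)=2k+h-2$.

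(iii) Put $\tau=\sum_gt_g$. By (7), $F(t)=(1+\tau-\|t\|^2)^k$, so $r=2k$. We use the Clifford construction for powers of quadratics; see Netzer & Thom (2012, §5).

Start with the $1\times1$ matrix $E_1=1$. Repeatedly replace each $E_j$ by $\operatorname{diag}(E_j,-E_j)$ and adjoin $\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$. After $m-1\ge1$ steps we have $m$ symmetric, traceless, anticommuting matrices of order $2^{h-2}$, each with square equal to the identity. Taking direct sums, we may suppose that their order is $2k$.

Choose linear forms $l_1,\ldots,l_m$ with $\sum_jl_j(t)^2=\|t\|^2+\tau^2/4$. The matrix $\sum_jl_j(t)E_j$ has eigenvalues $\pm(\|t\|^2+\tau^2/4)^{1/2}$, each $k$ times. Hence $B(t)=(\tau/2)I_{2k}+\sum_jl_j(t)E_j$ satisfies
$$
|I_{2k}+B(t)|=\{(1+\tau/2)^2-\|t\|^2-\tau^2/4\}^k=F(t),
$$
and $\kappa=2k$.

By sufficiency and additivity of the divergence, $J(S)=nJ(X)$ and $J(\alpha^TS\alpha)=nJ(\alpha^TX)$. Let $P$ be the orthogonal projection onto the column space of the block of $\alpha$ that multiplies $V$. Then $\operatorname{rank}P\le2k$, and $\alpha^TX$ is a function of $(U,PV)$. Since $U\sim N(0,I_k)$ in every population and $\sum_g\beta_g\beta_g^T=I_{mk}$,
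$$
J(\alpha^TX)\le J(U,PV)=\tfrac12\sum_{g\le m}E\|P\beta_gU\|^2=\tfrac12\operatorname{tr}P\le k.
$$
The same calculation with $P=I_{mk}$ gives $J(X)=mk/2$. ∎

*Proof of Corollary 1.* The lower bound follows from (5). For the upper bound, let $j=\min(h,\lceil d^{1/2}\rceil)$, so that $2\le j\le d$, and write $d=jk+e$ with $0\le e<j$. Take the family of Proposition 4(ii) with $j$ populations. Append $e$ independent variables having variance 2 in the first population and 1 in the others. Repeat populations to reach $h$ in all, which changes neither $d$ nor $\kappa$. The central subspace has dimension $jk+e=d$, and a direct sum of representations gives
$$
\kappa\le2k+j-2+e\le2d/j+2j-3\le2d/h+4d^{1/2}.\qquad∎
$$

*Proof of Proposition 5.* (i) Helton & Vinnikov (2007, Theorem 2.2) proved the following. If $f$ is a real polynomial of degree $r$ on $\mathbb R^2$, $f(0)=1$, and $s\mapsto f(st)$ has only real zeros for every $t$, then $f(t)=|I_r+t_1B_1+t_2B_2|$ for real symmetric $B_1$ and $B_2$ of order $r$. The polynomial $F$ meets these conditions because $A(t)$ is symmetric. Thus $\kappa\le r$, and (4) gives equality.

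(ii) Under (9), the range of $\Delta(t)$ lies in $\mathcal A+\Delta(t)\mathcal B$, so $\kappa=r\le a+b$.

For the converse we use the Kronecker form under real congruence (Thompson, 1991). In a suitable basis, the pencil of bilinear forms $\Delta(t)$ is a direct sum of a pencil of some order $s\ge0$ whose determinant is not identically zero, and of singular blocks
$$
\begin{pmatrix}0&L_e(t)\\L_e(t)^T&0\end{pmatrix},\qquad L_e(t)=t_1(I_e,0)+t_2(0,I_e)\in\mathbb R^{e\times(e+1)},\qquad e\ge0.\tag{A4}
$$
Let $a$ be the sum of the indices $e$, so that $r=s+2a\le q$. Let $\mathcal N$ be spanned by the last $e+1$ basis vectors of all the singular blocks. Let $\mathcal N'$ be spanned by $\mathcal N$ and the basis vectors of the block of order $s$. The forms vanish on $\mathcal N\times\mathcal N'$. Hence (9) holds with $\mathcal A=\mathcal N'^\perp$ and $\mathcal B=\mathcal N^\perp$, of dimensions $a$ and $r-a$. Enlarging $\mathcal B$ to dimension $q-a$ preserves (9).

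(iii) Put $b=q-a$. The pairs $\mathcal A\subseteq\mathcal B$ form a manifold of dimension $a(b-a)+b(p-b)$. For each pair, (9) imposes $(p-b)(p-b+1)+2(p-b)(b-a)$ independent linear conditions on the three inverse covariance matrices. The quintuples $(\mathcal A,\mathcal B,\Sigma_1,\Sigma_2,\Sigma_3)$ satisfying (9) therefore form a semialgebraic manifold of dimension
$$
3p(p+1)/2+a(b-a)-(p-b)(p+1-2a)=p(p+1)/2+q(p+1)+a(p-q-1).
$$
It suffices to show that the projection of this manifold onto $M(a,b)$ is injective on a nonempty open set.

If $\Delta(t)$ has its largest possible rank $q$, then $\Delta(t)\mathcal B^\perp=\mathcal A$. Its restriction to $\mathcal B^\perp$ then has a kernel of dimension $p-q$, so $\ker\Delta(t)\subseteq\mathcal B^\perp$. Consider the quintuples for which the kernels of the matrices $\Delta(t)$ of rank $q$ span $\mathcal B^\perp$. For these, the $\Sigma_g$ determine $\mathcal B$ and then $\mathcal A$. They form an open set, because finitely many kernels suffice to span and kernels vary continuously at constant rank.

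This set is nonempty. Take $\Sigma_3=I_p$, and let $\Delta(t)$ be a small multiple of the direct sum of (A4) with $e=a$, the matrix $t_1I_{q-2a}$, and a zero matrix of order $p-q-1$. Choose $\mathcal A$ and $\mathcal B$ as in (ii). For $t\ne0$ the rank is $q$, and the kernel of $L_a(t)$ is spanned by $(t_2^a,-t_1t_2^{a-1},\ldots,(-t_1)^a)^T$. These vectors span $\mathbb R^{a+1}$ as $t$ varies, so the kernels of the $\Delta(t)$ span $\mathcal B^\perp$. ∎

*Proof of Proposition 6.* By Proposition 5(ii), we may first fix $\mathcal A$ and $\mathcal B$ and maximize under (10). The Wishart likelihood is proportional to that of $n_g$ centred normal observations with sum of squares matrix $S_g$. It factors into the marginal likelihood of $(X_1,X_2)$ and the conditional likelihood (10), whose parameters vary independently.

Maximizing the first factor gives the last term of (11), up to a constant. The second factor is a multivariate linear regression with unrestricted $D$. Up to a constant, its maximized log likelihood is $-(N/2)\log|\widehat D|$, where $N\widehat D$ is the residual sum of squares matrix. The sum of the two constants does not depend on the subspaces.

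Regressing $(X_2,X_3)$ on $X_1$ within each population leaves a positive definite pooled covariance matrix $E$, which represents $\widehat\Sigma_{\mathcal A}$ on $\mathcal A^\perp$. Let $E_{22}$ be its block for $X_2$. Fitting the common coefficient $H$ then gives
$$
|\widehat D|=|E|/|E_{22}|=|\widehat\Sigma_{\mathcal A}|_0\,/\,|P_{\mathcal B}\widehat\Sigma_{\mathcal A}P_{\mathcal B}|_0,
$$
which proves (11). For each of the finitely many values of $a$, this function is continuous on the compact manifold of pairs $\mathcal A\subseteq\mathcal B$. Its maximum is therefore attained. ∎
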